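# Diagonal Regression: Beyond the Parametric Rate for PCA with Equal Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all coordinates have the same variance, differences between the sample variances are pure error, and they are correlated with the error of principal component analysis (PCA). Diagonal attenuation (Sun, 2026) uses this fact to lower the constant in PCA's $1/n$ excess reconstruction risk. We show that the same information can change the rate. Our estimator, *diagonal regression*, has a closed form and predicts the error of every covariance entry from the whole sample diagonal. We prove a risk bound with universal constants for every Gaussian model with equal or nearly equal variances, in any dimension $p$. For correlation matrices with random loadings and factor strengths $j^{-a}$, $a>1$, we determine the optimal risk at fixed rank:
$$
n^{-1}\min\{n,\;p/\log p\}^{1-a}.
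$$
Diagonal regression attains it without tuning. In high dimension its risk is therefore of order $n^{-a}$, while PCA and every attenuation strength have risk at least of order $1/n$. With exponentially decaying strengths, its risk is exponentially small in $\min\{n,\sqrt p\}$.

## 1 Introduction

With a fixed rank and a positive eigengap, the excess reconstruction risk of PCA is of order $1/n$ (Reiß and Wahl, 2020). If the eigenvectors are unrestricted, no estimator has a better order, even when the eigenvalues are known (Wahl, 2021). Sun (2026) showed that part of this risk can be removed when the marginal variances are *balanced*, that is, equal. His estimator, derived from input masking, applies PCA to $S-\alpha\,\mathrm{diag}(S)$, where $S$ is the sample covariance. It improves the leading constant. How much of the error of PCA can the sample diagonal remove if it is used optimally?

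A low-rank example suggests that the answer may be almost all of it. Let $\Sigma=LL^\top$, where $L$ is $p\times k$ with rows $L_i$ of equal length. Then $S=L(I+B)L^\top$ for a $k\times k$ error matrix $B$, and the $i$th sample variance reveals $L_iBL_i^\top$ up to a common constant. If the rows are in general position and $p\ge k(k+1)/2$, these numbers determine $B$ up to a multiple of $I$. Hence the multiples of $\Sigma$ are the only symmetric matrices with constant diagonal whose columns lie in the range of $L$. Since $k$ observations reveal that range, they determine the principal subspaces exactly.

We show that this phenomenon persists for full-rank covariances, including when $p$ far exceeds $n$. Let $S_1,S_2$ be the sample covariances of two halves of the data. We apply PCA to
$$
\widetilde\Sigma=S_2-S_1\,\Delta\,S_1 ,
$$
where the diagonal matrix $\Delta$ solves one ridge regression with Gram matrix $S_1\circ S_1$.

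We prove three results.

1. Theorem 1 bounds the risk of this estimator for every nearly balanced covariance, in terms of a regularized information bound.
2. Theorem 2 evaluates the bound for random loadings. For every summable sequence of factor strengths, the risk is $o(1/n)$ as $n,p\to\infty$.
3. Theorem 3 gives a matching lower bound for polynomial decay, including the logarithm, and shows that attenuation cannot improve on $1/n$.

### 1.1 Related work

**PCA risk and diagonal corrections.** Reiß and Wahl (2020) and El Hanchi et al. (2025) give limit laws and finite-sample bounds for the risk of PCA. The closest work is Sun (2026), from which we take the balance assumption and the idea of cancelling the rotation of PCA with variance errors. Its theory has fixed dimension and concerns the coefficient of $1/n$. Diagonal imputation (Zhang et al., 2022) and masking under heteroskedastic noise (Medina Moreira et al., 2026) recover a latent signal, which is a different target.

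**Covariances with a constrained diagonal.** In fixed dimension, likelihood and generalized least squares are efficient for linear covariance models (Anderson, 1973; Browne, 1974). Without its ridge, our estimator is a split-sample version of Browne's. Améndola and Zwiernik (2021) study the likelihood geometry of correlation matrices. For random projections, Li et al. (2006) and Kang and Hooker (2017) use known norms to lower the variance of estimated inner products. We know of no earlier result in which a constraint on the diagonal improves the rate of PCA.

**Control variates and random measurements.** Growing families of control variates can beat the Monte Carlo rate (Oates et al., 2017; Portier and Segers, 2019). Sample splitting with a kernel ridge fit appears in the former. The limit theorem of the latter allows $o(\sqrt n)$ control variates, whereas we use $p-1$ of them with $p$ arbitrary. Our Lemma 4 uses the small-ball method (Mendelson, 2015). It is related to recovery from rank-one measurements (Cai and Zhang, 2015) and to random sections of ellipsoids (Hinrichs et al., 2021).

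### 1.2 Notation

We write $|v|$ for the Euclidean norm, $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The diagonal of $A$ is $\mathrm{diag}(A)$ as a matrix and $\mathrm{dg}(A)$ as a vector. The diagonal matrix with entries $b$ is $\Delta_b$. The entrywise product is $\circ$, and $u\odot v=(uv^\top+vu^\top)/2$. A leading rank-$d$ spectral projector of $A$ is $P_A$. Eigenvalues are in decreasing order, with $\lambda_j(A)=0$ for $j>p$. The positive constants $c,C$ may change between lines.

## 2 Diagonal regression for PCA

### 2.1 Target and assumptions

Let $\Sigma$ have eigenpairs $(\lambda_j,u_j)$. Fix $1\le d<p$ and put $P_*=P_\Sigma$. The excess reconstruction risk of a rank-$d$ orthogonal projector $P$ is
$$
\mathcal E(P)=\mathcal E_\Sigma(P)=\langle\Sigma,P_*-P\rangle .
$$

**Assumption 1 (Gaussian sampling and eigengap).** The observations $x_1,\dots,x_n$, $n\ge2$, are independent $\mathcal N(0,\Sigma)$, and $\delta=\lambda_d-\lambda_{d+1}>0$.

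**Assumption 2 (Nearly balanced marginals).** Write $\Sigma_{ii}=\tau(1+\eta_i)$ with $\tau=\operatorname{tr}(\Sigma)/p$. Then $|\eta_i|\le1/2$ and $p^{-1}|\eta|^2\le\varepsilon^2$ for a known $\varepsilon\in[0,n^{-1/2}]$.

The scale $\tau$ is unknown. Exact balance is the case $\varepsilon=0$.

### 2.2 From attenuation to regression

Under exact balance, $\langle F-\Delta_b,S\rangle$ is unbiased for $\langle F,\Sigma\rangle$ whenever $b\perp\mathbf 1$. For symmetric $F$ and $\kappa\ge0$, define
$$
V_\kappa(F)=\min_{b\perp\mathbf 1}\Big[\operatorname{var}\{x_1^\top(F-\Delta_b)x_1\}+\kappa\tau|b|^2\Big],
\qquad
\mathcal K^*(\kappa)=\sum_{j\le d<k}\frac{V_\kappa(u_j\odot u_k)}{\lambda_j-\lambda_k}.
\tag{1}
$$
At $\kappa=0$, the choice $b=0$ gives the asymptotic risk constant of PCA. The choice $b=\alpha\,u_j\circ u_k$ gives Sun's constant for the attenuated estimator $\widehat P_\alpha=P_{S-\alpha\,\mathrm{diag}(S)}$. Minimizing over all $b$ gives the classical information bound of the balanced model.

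To estimate the minimizers, put $m=\lfloor n/2\rfloor$ and $\ell=\lceil m/4\rceil$. Let $S_1,S_2$ be the averages of $x_ix_i^\top$ over two disjoint sets of $m$ observations. With $J=I-\mathbf 1\mathbf 1^\top/p$, set
$$
\widehat\kappa=\lambda_\ell(S_1)+n\varepsilon^2\operatorname{tr}S_1,\qquad
\widehat D=\mathrm{diag}(S_1)+\frac{\operatorname{tr}S_1}{p}I,\qquad
K=S_1\circ S_1+\widehat\kappa\widehat D .
$$
The diagonal regression estimator is
$$
\widehat z=(JKJ)^{+}\mathrm{dg}(S_2),\qquad
\widetilde\Sigma=S_2-S_1\Delta_{\widehat z}S_1,\qquad
\widetilde P=P_{\widetilde\Sigma}.
\tag{2}
$$
It costs $O(np^2+p^3)$ operations and has no tuning parameter under exact balance. One linear system solves the empirical version of (1) for all $F$ at once.

**Proposition 1 (Simultaneous regression).** For every symmetric $F$, we have $\langle F,\widetilde\Sigma\rangle=\langle F-\Delta_{b_F},S_2\rangle$, where $b_F$ depends only on $F$ and $S_1$ and attains
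$$
\widehat V(F)=\min_{b\perp\mathbf 1}\Big[\|S_1^{1/2}(F-\Delta_b)S_1^{1/2}\|_F^2+\widehat\kappa\,b^\top\widehat Db\Big].
$$
The function $\widehat V$ is a nonnegative quadratic form.

### 2.3 Covariances with random loadings

Balance alone cannot improve the rate: repeating every coordinate the same number of times increases $p$ without adding information. We therefore consider loadings in general position.

Fix a summable sequence $1=\theta_1\ge\theta_2\ge\dots>0$ with $\theta_d>\theta_{d+1}$. Let $\Theta$ be the diagonal matrix of its first $p$ terms. Draw independent $h_1,\dots,h_p\sim\mathcal N(0,I_p)$ and set
$$
g_i=\Theta^{1/2}h_i,\qquad \xi_i=\frac{g_i}{|g_i|},\qquad
\Sigma=LL^\top,\quad\text{where $L$ has rows }\frac{\sigma_i\xi_i^\top}{\sqrt p}.
\tag{3}
$$
Here $\sigma_i^2=1+\eta_i$ is any nonrandom profile satisfying Assumption 2, so $\operatorname{tr}\Sigma=1$. When $\varepsilon=0$, $p\Sigma$ is the correlation matrix of a factor model with independent Gaussian loadings and factor variances $\theta_j$.

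We measure risk uniformly over a neighborhood of $\Sigma$:
$$
\mathcal B=\Big\{\Sigma'=L(I+B)L^\top:\ B=B^\top,\ \|B\|_F\le\tfrac12,\ \mathrm{diag}\,\Sigma'=\mathrm{diag}\,\Sigma,\ \lambda_d(\Sigma')-\lambda_{d+1}(\Sigma')\ge\beta\Big\}.
$$
The constant $\beta=\beta(\theta,d)>0$ is fixed in Section C.1, where we show that $\Sigma\in\mathcal B$ with probability at least $1-2e^{-cp}$. For an estimator $\widehat P$, which does not see $L$, let
$$
\mathfrak R(\widehat P)=\mathbb E_L\sup_{\Sigma'\in\mathcal B}\mathbb E_{\Sigma'}\,\mathcal E_{\Sigma'}(\widehat P),
$$
with an empty supremum equal to zero. This is the local worst-case risk around a typical covariance.

## 3 Why regression changes the rate

### 3.1 Arbitrary covariance: a regularized information bound

The first result assumes nothing about the loadings or the dimension. Put
$$
\nu=\lambda_\ell+\frac1m\sum_{j\ge\ell}\lambda_j,\qquad \kappa=\nu+n\varepsilon^2\operatorname{tr}\Sigma .
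\tag{4}
$$

**Theorem 1 (Risk of diagonal regression).** Under Assumptions 1 and 2, with universal constants,
$$
\mathbb E\,\mathcal E(\widetilde P)\le C\left\{\frac{\mathcal K^*(\kappa)}{n}
+\nu\sum_{j\le d}\frac{\lambda_j}{\lambda_j-\lambda_{d+1}}
+\operatorname{tr}(\Sigma)\exp\Big(-\frac{cn\delta^2}{(\operatorname{tr}\Sigma)^2}\Big)\right\}.
$$

The remainders are a spectral tail and an exponentially small term. This matters because the $O(n^{-3/2})$ remainder of a standard perturbation expansion can dominate the rates below. Under exact balance with $p<\ell$, we have $\nu=\kappa=0$, and the leading term is the information bound itself.

### 3.2 Random loadings: the information bound vanishes

Two scales describe model (3):
$$
\nu_n=\frac1n\sum_{j\ge n/24}\theta_j,\qquad
\rho_p=\min\Big\{r>0:\sum_{j,k\ge1}\min(\theta_j\theta_k,r)\le c_0pr\Big\}.
\tag{5}
$$
Here $c_0$ is the universal constant of Lemma 3. Heuristically, $n$ observations resolve the factors stronger than $\nu_n$. The $p$ sample variances resolve the errors in the factor pairs with $\theta_j\theta_k>\rho_p$.

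**Theorem 2 (Risk under random loadings).** In model (3), let $r=\nu_n+\rho_p+n\varepsilon^2$. There are constants $c,C,p_0$, depending only on $\theta$ and $d$, such that for all $n\ge2$ and $p\ge p_0$,
$$
\mathfrak R(\widetilde P)\le C\left\{\frac1n\sum_{k\ge1}\min(\theta_k,r)+\nu_n+e^{-cn}+\frac{e^{-cp}}n\right\}.
$$

If $n,p\to\infty$ and $n\varepsilon^2\to0$, then $r\to0$ and $n\nu_n\to0$. Hence $\mathfrak R(\widetilde P)=o(1/n)$ for every summable $\theta$, with no relation required between $n$ and $p$.

If $\theta_j=e^{-a(j-1)}$ and $\varepsilon=0$, the double sum in (5) is $O(r\log^2(1/r))$ for small $r$. Thus $\rho_p\le e^{-c\sqrt p}$ and
$$
\mathfrak R(\widetilde P)\le Cn^{-1}e^{-c\min\{n,\sqrt p\}} .
$$

### 3.3 Polynomial decay: the optimal rate

**Theorem 3 (Optimal rate).** In model (3), let $\theta_j=j^{-a}$ with $a>1$, and let $\varepsilon=0$. There are constants $c,C,p_0$, depending only on $a$ and $d$, such that the following hold for all $n\ge2$ and $p\ge p_0$.

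(i) With the infimum over all estimators of a rank-$d$ projector,
$$
\frac cn\min\Big\{n,\frac p{\log p}\Big\}^{1-a}
\le\inf_{\widehat P}\mathfrak R(\widehat P)
\le\mathfrak R(\widetilde P)
\le\frac Cn\min\Big\{n,\frac p{\log p}\Big\}^{1-a}.
$$

(ii) Attenuation, including PCA at $\alpha=0$, does not improve on $1/n$ even if its strength is chosen in hindsight:
$$
\mathbb E\Big[\mathbb 1\{\Sigma\in\mathcal B\}\inf_{0\le\alpha\le1}\mathcal E_\Sigma(\widehat P_\alpha)\Big]\ge\frac cn .
$$

For $n\le p/\log p$, the lower bound in (i) is proved at $\Sigma$ itself, without the supremum. In that range $n^{-a}$ is also the order of the Bayes risk under (3).

The rate has a simple reading. The error in the factor pair $(j,k)$ has variance of order $(jk)^{-a}/n$. The $p$ sample variances remove roughly the $p$ largest errors, those with $jk\lesssim p/\log p$, provided the sample resolves both factors. What remains in the first $d$ rows has the order stated in (i).

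## 4 Discussion

Equal variances are only $p-1$ constraints on about $p^2/2$ parameters. When the spectrum decays, however, most of the sampling error lies in far fewer than $p$ directions, and loadings in general position let the diagonal measure all of them. Attenuation applies each variance error only to its own entry and so misses this gain. The results also apply to the principal components of a correlation matrix when unequal variances are known, since the coordinates can then be standardized exactly.

Theorems 2 and 3 have a fixed rank and Gaussian loadings. For structured loadings, such as those of stationary signals, Theorem 1 still holds but $\mathcal K^*$ need not be small. Our guarantee of a faster rate requires imbalance $o(n^{-1/2})$. The constants are not optimized, and we report no numerical experiments.

---

# Supplement

**Guide to the proofs.** Section A proves Proposition 1 and two preliminary lemmas. Sections B, C and D prove Theorems 1, 2 and 3. Constants are universal in Sections A and B and in Lemma 3. Elsewhere they may depend on $\theta$ and $d$, and $p$ is large.

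**Standard tools.** We use symmetrization, contraction, bounded differences, the Gaussian Poincaré inequality, the Davis–Kahan theorem and Fano's inequality in their usual forms. We also use the following facts (Ledoux and Talagrand, 1991; Pinelis, 1994; Boucheron et al., 2013). Here $q\ge2$.

- **(F1)** A polynomial $f$ of degree $k$ in Gaussian variables, with values in a Hilbert space, satisfies $\|f\|_{L^q}\le(q-1)^{k/2}\|f\|_{L^2}$.
- **(F2)** Independent centered vectors in a Hilbert space satisfy $\|\sum_iX_i\|_{L^q}^2\le C_q\sum_i\|X_i\|_{L^q}^2$. If $\|X_i\|_{L^q}\le Aq$ for all $q$, then $\mathbb P(|m^{-1}\sum_{i\le m}X_i|>t)\le2e^{-cmt^2/A^2}$ for $0<t\le A$.
- **(F3)** For $\ell\le m$, the singular values of an $\ell\times m$ standard Gaussian matrix lie within $\sqrt\ell+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.

## A Estimator construction and preliminary bounds

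*Proof of Proposition 1.* The objective equals
$$
\operatorname{tr}(FS_1FS_1)-2b^\top\mathrm{dg}(S_1FS_1)+b^\top Kb .
$$
It is nonnegative, so $b_F=(JKJ)^+\mathrm{dg}(S_1FS_1)$ minimizes it on $\mathbf 1^\perp$. This vector is linear in $F$, so $\widehat V$ is a quadratic form. Finally,
$$
\langle F,S_1\Delta_{\widehat z}S_1\rangle=\mathrm{dg}(S_1FS_1)^\top\widehat z=b_F^\top\mathrm{dg}(S_2).\qquad\square
$$

The next lemma starts from the risk decomposition and basic inequality of Reiß and Wahl (2020).

**Lemma 1 (Risk without an additive remainder).** Every rank-$d$ projector satisfies $\mathcal E(\Pi)\ge\frac\delta2\|\Pi-P_*\|_F^2$. If $H$ is symmetric and $\|H\|\le\delta/4$, then
$$
\mathcal E(P_{\Sigma+H})\le16\,Y(H),\qquad Y(H)=\sum_{j\le d<k}\frac{(u_k^\top Hu_j)^2}{\lambda_j-\lambda_k}.
$$

*Proof.* In the eigenbasis of $\Sigma$,
$$
\mathcal E(\Pi)=\sum_{j\le d}(\lambda_j-\lambda_{d+1})(1-\Pi_{jj})+\sum_{k>d}(\lambda_{d+1}-\lambda_k)\Pi_{kk}.
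$$
This is at least $\delta s$, where $s=\sum_{j\le d}(1-\Pi_{jj})=\frac12\|\Pi-P_*\|_F^2$. Since $\Pi^2=\Pi$, we have $\sum_{k>d}\Pi_{jk}^2\le1-\Pi_{jj}$ and $\sum_{j\le d}\Pi_{jk}^2\le\Pi_{kk}$. Hence also
$$
\mathcal E(\Pi)\ge\sum_{j\le d<k}(\lambda_j-\lambda_k)\Pi_{jk}^2 .
$$
For $\Pi=P_{\Sigma+H}$, optimality gives $\mathcal E(\Pi)\le\langle H,\Pi-P_*\rangle$. The two diagonal blocks of $\Pi-P_*$ are semidefinite with traces $-s$ and $s$, so they contribute at most $2s\|H\|\le\mathcal E(\Pi)/2$. By Cauchy–Schwarz, the other two contribute at most $2\{Y(H)\mathcal E(\Pi)\}^{1/2}$. Rearranging proves the claim. $\square$

The following split of the spectrum is familiar from the analysis of overparametrized regression (Bartlett et al., 2020).

**Lemma 2 (Regularized domination).** Let $S_1$ be the sample covariance of $m$ draws from any $\mathcal N(0,\Sigma)$. Let $\ell=\lceil m/4\rceil$ and let $\nu$ be as in (4). With probability at least $1-Ce^{-cm}$,
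$$
c\nu\le\lambda_\ell(S_1)\le C\nu,\qquad
\Sigma\preceq C(S_1+\nu I),\qquad
\tfrac12\operatorname{tr}\Sigma\le\operatorname{tr}S_1\le2\operatorname{tr}\Sigma .
\tag{6}
$$

*Proof.* We may assume that $m\ge8$ and that $\Sigma$ is diagonal, padded with zeros if $p<\ell$. Write $S_1=XX^\top/m$ with $X=\Sigma^{1/2}Z$ and $Z$ standard Gaussian. All statements below hold with the required probability.

By (F3), the first $\ell$ rows of $Z$ have least singular value at least $\sqrt m/4$. Let $X_0$ consist of the rows $j\ge\ell$ of $X$, and let $T=\sum_{j\ge\ell}\lambda_j$. Bernstein's inequality for weighted chi-squares and a $1/4$-net of the unit sphere of $\mathbb R^m$ give
$$
\|X_0^\top X_0-TI\|\le C\big(\sqrt{m\lambda_\ell T}+m\lambda_\ell\big)\le T/2+C'm\lambda_\ell .
$$
Since $X^\top X-X_0^\top X_0$ is positive semidefinite of rank less than $\ell$,
$$
T/(2m)-C'\lambda_\ell\le\lambda_\ell(S_1)\le\|X_0\|^2/m\le C\nu .
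$$
The first $\ell$ rows also give $\lambda_\ell(S_1)\ge\lambda_\ell/16$. This proves the first claim.

Next write $v=v'+v''$, with $v'$ the part on the first $\ell$ coordinates. Then
$$
v^\top\Sigma v\le\frac{16}m|X^\top v'|^2+\lambda_\ell|v|^2\le32\,v^\top S_1v+\frac{32}m\|X_0\|^2|v|^2+\lambda_\ell|v|^2,
$$
which is the second claim. The third follows from Bernstein's inequality. $\square$

## B Proof of the general risk bound

*Proof of Theorem 1.* By scaling, assume $\operatorname{tr}\Sigma=1$. Since $\mathcal E\le1$, we may assume that $n\delta^2$ exceeds a large constant. Let $\mathcal G$ be the event (6), on which $c\kappa\le\widehat\kappa\le C\kappa$. Put $H=\widetilde\Sigma-\Sigma$, and write $\mathbb E_1$ for expectation given $S_1$.

**Step 1: one linear functional.** Fix $F$, which may depend on $S_1$. Put $b=b_F$ and $M=F-\Delta_b$. Proposition 1 gives
$$
\langle F,H\rangle=\langle M,S_2-\Sigma\rangle-\tau b^\top\eta,
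\qquad
\mathbb E_1\langle F,H\rangle^2=\frac2m\operatorname{tr}(M\Sigma M\Sigma)+(\tau b^\top\eta)^2 .
$$
Work on $\mathcal G$. The squared bias is at most $\tau\varepsilon^2|b|^2\le\kappa\tau|b|^2/n\le C\widehat V(F)/n$.

The expression $\operatorname{tr}(MAMA')$ is increasing in each of the positive semidefinite matrices $A,A'$. Applying (6) to one factor $\Sigma$, and then to the remaining factor in $\operatorname{tr}(MS_1M\Sigma)$, gives
$$
\operatorname{tr}(M\Sigma M\Sigma)\le C\operatorname{tr}(MS_1MS_1)+C\nu\operatorname{tr}\{M^2(S_1+\Sigma)\}.
$$
Now $M^2\preceq2F^2+2\Delta_b^2$ and $\operatorname{tr}\{\Delta_b^2(S_1+\Sigma)\}\le3b^\top\widehat Db$. Therefore, on $\mathcal G$,
$$
\mathbb E_1\langle F,H\rangle^2\le\frac Cn\Big[\widehat V(F)+\nu\operatorname{tr}\{F^2(S_1+\Sigma)\}\Big].
\tag{7}
$$

For $F=u_j\odot u_k$ with $j\ne k$, bound $\widehat V(F)$ by inserting the nonrandom minimizer $b$ from (1). With $M=F-\Delta_b$, the Wishart moment formula is
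$$
\mathbb E\operatorname{tr}(MS_1MS_1)=\Big(1+\frac1m\Big)\operatorname{tr}(M\Sigma M\Sigma)+\frac1m\langle M,\Sigma\rangle^2 .
$$
Here $\langle M,\Sigma\rangle^2=(\tau b^\top\eta)^2\le\kappa\tau|b|^2$, and $\mathbb E\widehat D\preceq3\tau I$. Hence
$$
\mathbb E\big[\widehat V(u_j\odot u_k)\mathbb 1_{\mathcal G}\big]\le CV_\kappa(u_j\odot u_k).
\tag{8}
$$

**Step 2: the entries across the cutoff.** For $j\le d$, put
$$
R_j=\sum_{k>d}(\lambda_j-\lambda_k)^{-1/2}u_ku_k^\top,
$$
so that $Y(H)=\sum_{j\le d}|R_jHu_j|^2$. Let $Q$ project onto the range of $R_jS_1$. Let $(q_s)$ be an orthonormal basis of this range; it has at most $m$ elements. Then
$$
|QR_jHu_j|^2=\sum_s\langle F_s,H\rangle^2,\qquad F_s=u_j\odot R_jq_s .
$$
The map $v\mapsto\widehat V(u_j\odot R_jv)$ is a nonnegative quadratic form. Its sum over $(q_s)$ is at most its trace:
$$
\sum_s\widehat V(F_s)\le\sum_{k>d}\frac{\widehat V(u_j\odot u_k)}{\lambda_j-\lambda_k}.
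$$
For $v\perp u_j$, we have $4(u_j\odot v)^2=|v|^2u_ju_j^\top+vv^\top$. Thus
$$
\sum_s\operatorname{tr}\{F_s^2(S_1+\Sigma)\}\le\|R_j\|^2\big\{m\,u_j^\top(S_1+\Sigma)u_j+\operatorname{tr}(S_1+\Sigma)\big\}.
$$
The right side has expectation at most $4m\lambda_j\|R_j\|^2$, because $m\lambda_j\ge m\delta\ge1$.

For the remaining part, put $T=(I-Q)R_j$. Since $TS_1=0$, we have $TH=T(S_2-\Sigma)$. For a fresh observation $x$, the variables $Tx$ and $u_j^\top x$ are independent, so
$$
\mathbb E_1|THu_j|^2=\frac{\lambda_j}m\operatorname{tr}(T\Sigma T^\top).
$$
On $\mathcal G$, we have $\|T\Sigma T^\top\|\le C\nu\|T\|^2$. The first $\ell-1$ eigencomponents of $\Sigma$ therefore contribute at most $C\ell\nu\|T\|^2$ to the trace. The others contribute at most $m\nu\|T\|^2$. Thus $\mathbb E_1|THu_j|^2\le C\nu\lambda_j\|R_j\|^2$.

Combining these bounds with (7) and (8) yields
$$
\mathbb E[Y(H)\mathbb 1_{\mathcal G}]\le C\frac{\mathcal K^*(\kappa)}n+C\nu\sum_{j\le d}\frac{\lambda_j}{\lambda_j-\lambda_{d+1}}.
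\tag{9}
$$

**Step 3: localization.** Now let $Q$ project onto the range of $S_1$. Sum (7) over an orthonormal basis of the symmetric matrices with $F=QFQ$. Taking $b=0$ gives $\sum_F\widehat V(F)\le(\operatorname{tr}S_1)^2$. Also $\sum_FF^2\preceq mQ$ and $m\nu\le5$. Hence $\mathbb E_1\|QHQ\|_F^2\le C/n$ on $\mathcal G$. The other blocks of $H$ equal those of $S_2-\Sigma$, and $\mathbb E\|S_2-\Sigma\|_F^2\le2/m$. So $\mathbb E_1\|H\|_F^2\le C/n$ on $\mathcal G$.

In particular, $\|\mathbb E_1H\|_F\le\delta/8$. Given $S_1$, the matrix $H-\mathbb E_1H$ is an average of $m$ independent, identically distributed, centered quadratic polynomials in Gaussian variables. Each has second moment at most $C$. By (F1) and (F2),
$$
\mathbb P(\mathcal G,\ \|H\|_F>\delta/4)\le2e^{-cn\delta^2}.
$$
Use Lemma 1 and (9) on $\mathcal G\cap\{\|H\|_F\le\delta/4\}$, and $\mathcal E\le1$ elsewhere. $\square$

## C Proof of the bound for random loadings

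### C.1 Population geometry

Write $X=O_*(t)$ if, for each fixed $q$, we have $\|X\|_{L^q}\le C_qt$ for all large $p$, uniformly in $n$ and in any coordinate indices. These bounds can be added and multiplied, by the Minkowski and Hölder inequalities. Only finitely many values of $q$ are needed.

We have $|g_i|=O_*(1)$. Also $|g_i|^{-1}=O_*(1)$, because $|g_i|^2\ge\theta_k\sum_{j\le k}h_{ij}^2$ for each fixed $k$.

Let $\Psi=L\Theta^{-1/2}$. Its $s$th column $\psi_s$ has entries $\sigma_ih_{is}/(\sqrt p\,|g_i|)$. By sign symmetry, $\Gamma=\mathbb E\xi_1\xi_1^\top$ is diagonal, with entries $\mu_s\le C\theta_s$. The vector
$$
L^\top\psi_s=\frac1p\sum_i\sigma_i^2\frac{h_{is}}{|g_i|}\xi_i
$$
has mean $\theta_s^{-1/2}\mu_se_s$. Using (F2), we obtain
$$
|\psi_s|^2=O_*(1),\qquad|L^\top\psi_s|^2=O_*(\theta_s+1/p).
\tag{10}
$$

Let $u$ be a unit vector in the principal subspace of some $\Sigma'\in\mathcal B$. Then $u=\Sigma'w$ with $|w|\le1/\beta$. Since $\|L\|\le1$, it follows that $u=Ly$ with $|y|\le C$. Hence
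$$
|\psi_s^\top u|\le C|L^\top\psi_s|\quad\text{for all }s.
\tag{11}
$$

To locate the eigengap, fix $j<k$. Put $X=h_{1j}^2$, $X'=h_{1k}^2$ and $W=|g_1|^2-\theta_jX-\theta_kX'$. Averaging over the exchange of $X$ and $X'$ gives
$$
2(\mu_j-\mu_k)=\mathbb E\frac{2(\theta_j^2-\theta_k^2)XX'+(\theta_j-\theta_k)(X+X')W}{(\theta_jX+\theta_kX'+W)(\theta_jX'+\theta_kX+W)} .
$$
Thus the $\mu_j$ are nonincreasing. Since $\mathbb EW$ is bounded, there is $\gamma=\gamma(\theta,d)>0$ with $\mu_d-\mu_{d+1}\ge\gamma$ and $\mu_{d+1}\ge\gamma$ for all $p$. We set $\beta=\gamma/2$.

The matrix $G=L^\top L$ has mean $\Gamma$ and the same eigenvalues as $\Sigma$. By (F2), the event
$$
\Omega=\{\|G-\Gamma\|_F\le\gamma/100\}
$$
has probability at least $1-2e^{-cp}$. On $\Omega$, both $\delta$ and $\lambda_{d+1}$ are at least $0.98\gamma$, and $\Sigma\in\mathcal B$.

### C.2 Perturbations that the diagonal cannot detect

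**Lemma 3 (Small-ball bound).** There are universal $c_0,c>0$ with the following property. Let $\mathcal V$ be a linear space of polynomials of degree at most two on $\mathbb R^p$, with $\dim\mathcal V\le2c_0p$. With probability at least $1-e^{-cp}$,
$$
\frac1p\sum_i|f(h_i)|\ge c\|f\|_{L^2}\quad\text{for all }f\in\mathcal V,
$$
where the norm refers to the standard Gaussian measure.

*Proof.* Let $\|f\|_{L^2}=1$. By (F1) and Hölder's inequality, $\mathbb E|f|\ge1/9$. Hence
$$
\mathbb E\min(|f|,18)\ge\mathbb E|f|-\mathbb Ef^2/18\ge1/18 .
$$
By symmetrization and contraction, the largest deviation of the empirical mean of $\min(|f|,18)$ over such $f$ has expectation at most $4(\dim\mathcal V/p)^{1/2}$. Choose $c_0$ small and apply bounded differences. $\square$

For symmetric $A$, let $t(A)=\langle A,\Theta\rangle/\|\Theta\|_F^2$ and $A^\circ=A-t(A)\Theta$. Fix $r\ge\rho_p$ and define the random set
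$$
\mathcal A=\Big\{\Theta^{1/2}B\Theta^{1/2}:\ B=B^\top,\ \|B\|_F\le1,\ \min_t\frac1p\sum_i(\xi_i^\top B\xi_i-t)^2\le4r\Big\}.
$$
The next lemma says that a perturbation which nearly preserves balance is nearly a change of scale.

**Lemma 4 (Rigidity).** There is $U=O_*(1)$, uniformly in $r\ge\rho_p$, such that with probability at least $1-e^{-cp}$,
$$
\sup_{A\in\mathcal A}\|A^\circ\|_F\le U\sqrt r .
$$

*Proof.* Call $(j,k)$ a head pair if $\theta_j\theta_k>r$, and a tail pair otherwise. The inequality in (5) holds for all $r\ge\rho_p$. So there are at most $c_0p$ head pairs, and the products over tail pairs sum to at most $c_0pr$.

Take $A\in\mathcal A$, with corresponding $B$ and $t$. Write $A=A_1+A_2$ for its head and tail parts, so $\|A_2\|_F^2\le r$. Since $h_i^\top(A-t\Theta)h_i=|g_i|^2(\xi_i^\top B\xi_i-t)$,
$$
\frac1p\sum_i|h_i^\top(A-t\Theta)h_i|\le2\sqrt r\,\Big(\frac1p\sum_i|g_i|^4\Big)^{1/2}=O_*(\sqrt r).
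\tag{12}
$$

Let $T_i$ be the tail part of $g_ig_i^\top-\Theta$. Then $\langle B,T_i\rangle=h_i^\top A_2h_i-\operatorname{tr}A_2$. For each fixed $B$ in the unit ball, this has second moment at most $2r$. Also $\mathbb E\|T_i\|_F^2\le2c_0pr$. With independent random signs $\epsilon_i$, symmetrization and contraction give
$$
\Big\|\sup_{\|B\|_F\le1}\frac1p\sum_i|\langle B,T_i\rangle|\Big\|_{L^q}
\le\sqrt{2r}+4\Big\|\frac1p\sum_i\epsilon_iT_i\Big\|_{L^q}\le C_q\sqrt r .
\tag{13}
$$
The last step is (F1) for the Frobenius norm, conditionally on the signs.

Now consider $f(h)=h^\top(A_1-t\Theta)h+\operatorname{tr}A_2$. It belongs to a nonrandom space of dimension at most $c_0p+2$, and
$$
f(h_i)=h_i^\top(A-t\Theta)h_i-\langle B,T_i\rangle .
$$
On the event of Lemma 3, (12) and (13) bound $\|f\|_{L^2}$ by a variable that is $O_*(\sqrt r)$ and does not depend on $A$. Since $\|A_1-t\Theta\|_F\le\|f\|_{L^2}$ and $\|A^\circ\|_F\le\|A_1-t\Theta\|_F+\sqrt r$, the claim follows. $\square$

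### C.3 From rigidity to risk

*Proof of Theorem 2.* Fix $\Sigma'=L(I+B')L^\top\in\mathcal B$. In this proof, $V_\kappa$, $\mathcal K^*$, $\nu$, $\kappa$ and the eigenvectors refer to $\Sigma'$. Every dominating random variable below depends only on the loadings. Work first on the event of Lemma 4.

Let $F=u_j\odot u_k$ with $j\le d<k$. Since $\Sigma'\preceq2LL^\top$,
$$
V_r(F)\le8\,W(F),\qquad W(F)=\min_{b\perp\mathbf 1}\Big[\|L^\top(F-\Delta_b)L\|_F^2+\frac rp|b|^2\Big].
$$
The number $W(F)^{1/2}$ is the distance from $(L^\top FL,0)$ to the subspace
$$
\{(L^\top\Delta_bL,\sqrt{r/p}\,b):b\perp\mathbf 1\}.
$$
It therefore equals the supremum of $\langle L^\top FL,B\rangle$ over pairs $(B,z)$ in the unit ball of the orthogonal complement. Orthogonality means that
$$
\sigma_i^2\,\xi_i^\top B\xi_i+\sqrt{rp}\,z_i=t\quad\text{for some $t$ and all $i$.}
$$
The root mean square of $\xi_i^\top B\xi_i-t$ is then at most $\varepsilon+\sqrt r\le2\sqrt r$. With $\widetilde F=\Psi^\top F\Psi$, we conclude that
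$$
W(F)^{1/2}\le\sup_{A\in\mathcal A}|\langle\widetilde F,A\rangle| .
$$

We next remove the direction $\Theta$. Every $A\in\mathcal A$ has $|t(A)|\le1$. The matrix $A'=\Theta^{1/2}B'\Theta^{1/2}$ belongs to $\mathcal A$ and has $|t(A')|\le1/2$. Moreover,
$$
0=\langle F,\Sigma'\rangle=\{1+t(A')\}\langle\widetilde F,\Theta\rangle+\langle\widetilde F,A'^\circ\rangle .
$$
It follows that $W(F)^{1/2}\le3\sup_{A\in\mathcal A}|\langle\widetilde F,A^\circ\rangle|$.

Set $\omega_{st}=\min(\theta_s\theta_t,r)$ for $s\ne t$, and $\omega_{ss}=r$. The matrices $A$ and $A^\circ$ agree off the diagonal. So $\|B\|_F\le1$ and Lemma 4 give $\sum_{s,t}(A^\circ_{st})^2/\omega_{st}\le1+U^2$. By Cauchy–Schwarz,
$$
W(F)\le9(1+U^2)\sum_{s,t\le p}\omega_{st}\widetilde F_{st}^2 .
$$
Here $2\widetilde F_{st}=(\psi_s^\top u_j)(\psi_t^\top u_k)+(\psi_t^\top u_j)(\psi_s^\top u_k)$. Sum over $k>d$ by Bessel's inequality, and use (11) and the gap $\beta$:
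$$
\mathcal K^*(r)\le C(1+U^2)\sum_{s,t\le p}\omega_{st}|L^\top\psi_s|^2|\psi_t|^2 .
$$
By (5), the summability of $\theta$, and $r\le C$,
$$
\sum_{s,t\le p}\omega_{st}\Big(\theta_s+\frac1p\Big)\le C\sum_t\min(\theta_t,r)+Cr\le C\sum_t\min(\theta_t,r).
$$
Thus (10) shows that $\mathcal K^*(r)$ is bounded by a variable that is $O_*(\sum_t\min(\theta_t,r))$. Off the event of Lemma 4, we take $b=0$ in (1), which gives $\mathcal K^*(\kappa)\le1/\beta$.

It remains to bound $\nu$ and $\kappa$. We have $\ell\ge n/12$, and a tail sum of eigenvalues is at most the corresponding tail sum of diagonal entries. Hence
$$
\nu\le\frac Cn\sum_{j\ge n/24}\lambda_j(G)\le\frac Cn\sum_{n/24\le j\le p}\theta_j|\psi_j|^2=O_*(\nu_n),
$$
and $\kappa=O_*(r)$. Finally, (1) implies $\mathcal K^*(\kappa)\le\max(1,\kappa/r)\,\mathcal K^*(r)$. Insert these bounds in Theorem 1 and take the expectation over the loadings. $\square$

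## D Proof of the optimal rate

Throughout this section, $\theta_j=j^{-a}$, $\sigma_i=1$ and $N=\lfloor p/\log p\rfloor$.

For $M\ge2$, summing first over $k$ gives
$$
\sum_{j,k}\min\{(jk)^{-a},M^{-a}\}\le CM^{1-a}\log M .
$$
Hence $\rho_p\le CN^{-a}$. Also $\nu_n\le Cn^{-a}$ and $\sum_k\min(k^{-a},r)\le Cr^{1-1/a}$. The upper bound in Theorem 3(i) follows from Theorem 2. We prove the lower bound separately for $n\le N$ and $n>N$.

### D.1 Few observations

Let $n\le N$, so $16n\le p$, and put $s=n^{-a/2}$. We show that each row of $L$ remains uncertain at scale $s$, even when all other rows are known.

Write the data matrix as $LZ$, with $Z$ a $p\times n$ standard Gaussian matrix. Fix $i$, write $g=g_i$, and condition on $Z$ and on all $g_l$ with $l\ne i$. Any estimator $\widehat P$ is then a function of $y=Z^\top g$ and $|g|^2$. Put $\bar g=\mathbb E(g\mid y)$ and $R=\operatorname{Cov}(g\mid y)$.

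**Step 1: a good conditioning event.** Let $G_i=G-\xi_i\xi_i^\top/p$ and $v=P_{G_i}e_1$. The event $\Omega_i=\{\|G_i-\Gamma\|\le\gamma/50\}$ contains $\Omega$ and does not depend on $g$. On it, $\Sigma\in\mathcal B$, and $|v-e_1|\le1/10$ by Davis–Kahan. We claim that with probability at least $2/3$, $\Omega_i$ holds and
$$
\|R\|\le Cs^2,\qquad\operatorname{Cov}\{(v^\top g,\,e_2^\top g)\mid y\}\succeq cs^2I_2 .
\tag{14}
$$

Let $Q$ project onto the range of $\Theta^{1/2}Z$. Then $R=\Theta^{1/2}(I-Q)\Theta^{1/2}$, so $\|R\|=\|(I-Q)\Theta(I-Q)\|$. Lemma 2, for covariance $\Theta$ and $n$ observations, gives the first bound with probability at least $0.99$ when $n$ is large. For bounded $n$, use $\|R\|\le1$.

For the second bound, let primes denote restriction to the first $16n$ rows. For every $w$,
$$
w^\top Rw=\min_b|\Theta^{1/2}(w-Zb)|^2\ge\theta_{16n}\operatorname{dist}(w',\operatorname{range}Z')^2 .
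$$
The range of $Z'$ is a uniformly distributed $n$-dimensional subspace of $\mathbb R^{16n}$, independent of $v$. Its projector, compressed to the plane spanned by $v'$ and $e_2'$, has expected trace $1/8$. So with probability at least $3/4$, the squared distance is at least $|w'|^2/2$ throughout that plane. Since $|v-e_1|\le1/10$, this proves (14). Fix a conditioning for which $\Omega_i$ and (14) hold.

**Step 2: $v^\top g$ cannot be predicted.** We show that for a small constant $c_1$ and every measurable $T$,
$$
\mathbb P\{|v^\top g-T(y,|g|^2)|>c_1s\}\ge0.7 .
\tag{15}
$$
Let $\zeta$ be the standardized residual of $e_2^\top g$ given $(y,v^\top g)$, and put $b=\mathbb E(g\zeta)$. Then $g=g^0+b\zeta$, where $g^0$ is independent of $\zeta$ and determines $(y,v^\top g)$. By (14), $b_2\ge cs$, so $\operatorname{var}(b^\top g)\ge\theta_2b_2^2\ge cs^2$. For a small constant $c_2$, the event $E_1=\{|b^\top g|\ge c_2s\}$ therefore has probability at least $0.9$.

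Given $g^0$, the variable $|g|^2$ is a quadratic function of $\zeta$ with derivative $2b^\top g$. Its conditional law restricted to $E_1$ thus has density at most $C/s$. By (14), the density of $v^\top g$ given $y$ is also at most $C/s$. Hence, given $y$, the law of $(v^\top g,|g|^2)$ restricted to $E_1$ has density at most $C/s^2$.

Next,
$$
\mathbb E\operatorname{var}(|g|^2\mid y)=\mathbb E(4\bar g^\top R\bar g)+2\operatorname{tr}R^2\le4\|R\|\operatorname{tr}\Theta\le Cs^2 .
$$
So $E_2=\{\,||g|^2-\mathbb E(|g|^2\mid y)|\le C_2s\}$ has probability at least $0.9$ for a large $C_2$. Given $y$, the values of $(v^\top g,|g|^2)$ satisfying both $E_2$ and $|v^\top g-T|\le c_1s$ form a set of area $4c_1C_2s^2$. Thus $\mathbb P(|v^\top g-T|\le c_1s)\le0.2+Cc_1$, which proves (15).

**Step 3: a good projector would predict $v^\top g$.** For a symmetric matrix $A$ near $\Gamma$, let $f(A)$ be its inverse on the leading $d$-dimensional eigenspace, extended by zero. It equals $(2\pi\mathrm i)^{-1}\oint z^{-1}(z-A)^{-1}dz$ for a contour at distance at least $c$ from the spectrum and from zero. So $f$ is Lipschitz in operator norm on $\{\|A-\Gamma\|\le\gamma/10\}$, with a constant independent of $p$.

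Since $P_*=Lf(G)L^\top$,
$$
\sum_{l\ne i}\xi_{l1}(P_*)_{li}=e_1^\top G_if(G)\xi_i=v^\top\xi_i+\chi(\xi_i),
$$
where
$$
\chi(\xi)=e_1^\top G_i\{f(G_i+\xi\xi^\top/p)-f(G_i)\}\xi .
$$
The function $\chi$ is $(C/p)$-Lipschitz on the unit ball. Extend it to $\mathbb R^p$ by composing with the projection onto that ball. The statistic
$$
T=|g|\Big\{\sum_{l\ne i}\xi_{l1}\widehat P_{li}-\chi(\bar g/|g|)\Big\}
$$
is a function of $(y,|g|^2)$, and
$$
|T-v^\top g|\le|g|\sqrt p\,|(\widehat P-P_*)e_i|+\frac Cp|g-\bar g| .
$$
We have $\mathbb E|g|^2\le C$ and $\mathbb E|g-\bar g|^2\le Cps^2$. By (15) and Markov's inequality, $|(\widehat P-P_*)e_i|^2\ge cs^2/p$ with conditional probability at least $1/2$. Summing over $i$ and using Lemma 1,
$$
\mathfrak R(\widehat P)\ge\mathbb E\big[\mathbb 1\{\Sigma\in\mathcal B\}\,\mathcal E_\Sigma(\widehat P)\big]
\ge\frac\beta2\sum_i\mathbb E\big[\mathbb 1_{\Omega_i}|(\widehat P-P_*)e_i|^2\big]\ge cn^{-a}.
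$$

### D.2 Many observations

For $n>N$, we construct many perturbations that preserve the diagonal exactly and still rotate the target. Put $|B|_*=\|(I-P_*)LBL^\top P_*\|_F$.

**Lemma 5 (Rotations with unchanged variances).** With probability at least $1/2$, $\Omega$ holds and there is a linear space $\mathcal S$ of symmetric matrices, of dimension at least $N/2$, such that every $B\in\mathcal S$ satisfies
$$
\mathrm{diag}(LBL^\top)=0,\qquad|B|_*\ge cN^{-a/2}\|B\|_F .
$$

*Proof.* We perturb the factor pairs $(1,k)$ with $N<k\le2N$, and restore the diagonal using the pairs in
$$
\mathcal J=\{(j,l):p^{1/4}\le j\le p^{1/3},\ p^{1/2}\le l\le48N/j\}.
$$
A harmonic sum gives $|\mathcal J|=(4+o(1))p$. All indices occurring in $\mathcal J$ lie in $\mathcal I=[p^{1/4},p^{3/4}]$, which is disjoint from $\{1\}\cup(N,2N]$.

*Solving the constraints.* Let $\Phi$ be the $p\times|\mathcal J|$ matrix with rows $\varphi_i=(h_{ij}h_{il})_{(j,l)\in\mathcal J}$. These rows are independent and isotropic. For a fixed projector $\Pi$, the polynomial $|\Pi\varphi_i|^2$ has mean $\operatorname{rank}\Pi$, and its gradient has norm at most $4|h_{i,\mathcal I}||\varphi_i|$. By the Gaussian Poincaré inequality, its variance is at most $Cp^{7/4}$. By (F1) with $q=16$, it differs from its mean by more than $p$ with probability at most $Cp^{-2}$.

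Take $\Pi$ to project onto the orthogonal complement of the other rows, so $\operatorname{rank}\Pi\ge2p$. With probability $1-O(1/p)$, every row then has squared distance at least $p$ from the span of the others. The diagonal entries of $(\Phi\Phi^\top)^{-1}$ are the reciprocals of these squared distances; this is the negative second moment identity (Tao and Vu, 2010). Hence $\operatorname{tr}(\Phi\Phi^\top)^{-1}\le1$.

For $y\in\mathbb R^p$ supported on $(N,2N]$, define
$$
w_y=(h_{i1}\,h_i^\top y)_{i\le p},\qquad z_y=-\Phi^\top(\Phi\Phi^\top)^{-1}w_y,
$$
$$
E_y=2\sum_{(j,l)\in\mathcal J}(z_y)_{jl}\,e_j\odot e_l,\qquad A_y=2e_1\odot y+E_y,\qquad B_y=\Theta^{-1/2}A_y\Theta^{-1/2}.
$$
Then $h_i^\top A_yh_i=0$ for every $i$, so $LB_yL^\top=\Psi A_y\Psi^\top$ has zero diagonal.

Each $w_{e_k}$ is isotropic and independent of $\Phi$. Thus
$$
\mathbb E\Big[\sum_{N<k\le2N}|z_{e_k}|^2\Bigm|\Phi\Big]=N\operatorname{tr}(\Phi\Phi^\top)^{-1}\le N .
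$$
With conditional probability at least $0.9$, the sum is at most $10N$. Then $|z_y|^2\le40|y|^2$ on a subspace of dimension at least $3N/4$. Impose the $d$ further linear conditions $P_*\Psi y=0$, and let $\mathcal S$ consist of the resulting $B_y$. Every nonzero entry $(j,l)$ of $A_y$ has $jl\le48N$, so
$$
\|B_y\|_F\le CN^{a/2}|y| .
\tag{16}
$$

*The target rotates.* On $\Omega$, since $\psi_1=Le_1$, Davis–Kahan gives $|P_*\psi_1|^2\ge\lambda_d|P_Ge_1|^2\ge c$. Put $u=P_*\psi_1/|P_*\psi_1|$. Using $P_*\Psi y=0$,
$$
(I-P_*)\Psi A_y\Psi^\top u=|P_*\psi_1|\,\Psi y+(I-P_*)\Psi E_y\Psi^\top u .
\tag{17}
$$
Apply Lemma 3 to the linear functions $h\mapsto h^\top y$. By Cauchy–Schwarz, with probability tending to one, all $y$ supported on $(N,2N]$ satisfy
$$
|\Psi y|\ge\frac{p^{-1}\sum_i|h_i^\top y|}{(p^{-1}\sum_i|g_i|^2)^{1/2}}\ge c|y| .
$$
The last term of (17) has norm at most $C\|\Psi\|\,|(\Psi^\top u)_{\mathcal I}|\,|y|$. On $\Omega$, (10) and (11) give
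$$
|(\Psi^\top u)_{\mathcal I}|^2\le C\sum_{j\in\mathcal I}|L^\top\psi_j|^2=O_*\big(p^{(1-a)/4}+p^{-1/4}\big).
$$
By (F3) and the moment bounds on $|g_i|^{-1}$, we have $\|\Psi\|=O_*(p^t)$ for every fixed $t>0$. So, with probability tending to one, the last term of (17) is $o(|y|)$ uniformly. Hence $|B_y|_*\ge c|y|$, and (16) completes the proof. $\square$

Fix loadings for which Lemma 5 holds. Let $\varrho=c_3N^{-a/2}\sqrt{N/n}$, with $c_3$ small. By a volume argument, the $|\cdot|_*$-ball of radius $\varrho$ in $\mathcal S$ contains at least $2^{N/2}$ points at mutual distance at least $\varrho/2$. Each point satisfies
$$
\|B\|_F\le Cc_3\sqrt{N/n}\le Cc_3 .
$$
Thus $\Sigma+H_B\in\mathcal B$, where $H_B=LBL^\top$.

Put $D_B=P_{\Sigma+H_B}-P_*$. Lemma 1 gives $\|D_B\|_F\le C\varrho$. Since $\Sigma+H_B$ commutes with $P_*+D_B$,
$$
(I-P_*)H_BP_*=-(I-P_*)\big([\Sigma,D_B]+[H_B,D_B]\big)P_*,
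$$
where $[\cdot,\cdot]$ is the commutator. For distinct packing points, subtraction gives
$$
\varrho/2\le2\|D_B-D_{B'}\|_F+Cc_3\varrho .
$$
So their target projectors are at least $\varrho/8$ apart.

The Kullback–Leibler divergence of the sample law under $\Sigma+H_B$ from that under $\Sigma$ is
$$
\frac n2\{\operatorname{tr}B-\log\det(I+B)\}\le\frac n2\|B\|_F^2\le Cc_3^2N .
$$
For small $c_3$, Fano's inequality and Lemma 1 show that every estimator has risk at least $c\varrho^2$ at some packing point. Averaging over the loadings gives $\mathfrak R(\widehat P)\ge cN^{1-a}/n$. This proves Theorem 3(i). $\square$

### D.3 Attenuation

Work on $\Omega$, and put $T_\alpha=S-\alpha\,\mathrm{diag}(S)$. This matrix commutes with $\widehat P_\alpha$, and $\|T_\alpha\|\le\operatorname{tr}S$. Hence, for every $\alpha\in[0,1]$,
$$
2\operatorname{tr}(S)\,\|\widehat P_\alpha-P_*\|_F\ge\|(I-P_*)T_\alpha P_*\|_F\ge|u_{d+1}^\top Su_1|-|u_{d+1}^\top\mathrm{diag}(S)u_1| .
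$$
The first term on the right has second moment $\lambda_1\lambda_{d+1}/n\ge c/n$. By (F1) and the Paley–Zygmund inequality, it exceeds $c/\sqrt n$ with probability at least $c$. The second term equals $|\sum_iu_{d+1,i}u_{1i}(S_{ii}-1/p)|$ and has $L^2$ norm at most $p^{-1}\sqrt{2/n}$. Also $\mathbb E\operatorname{tr}S=1$.

For large $p$, it follows that $\inf_\alpha\|\widehat P_\alpha-P_*\|_F^2\ge c/n$ with probability at least $c$. Lemma 1 now gives Theorem 3(ii). $\square$
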